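# A Cube-Root Threshold for Safe Substitution under Hidden Choice

Claude

*Autonomous unpublished manuscript*

**Abstract.** A hidden choice runs one channel with probability $p$ and another otherwise, without announcing which. Américo, Alvim and McIver showed that replacing the first channel by a more secure one can increase the leakage of the whole. We determine how far this failure extends. Call a substitution *safe* if it does not increase leakage for any second channel, prior or gain function. On $n$ secret values, with $\lambda=(1-p)/p$, we prove that no channel has a safe substitute other than itself when $\lambda\ge 4n^{-1/3}$. When $\lambda\le n^{-1/3}/6$, we construct safe substitutions that strictly reduce leakage. In that range, the largest safe reduction of multiplicative $g$-leakage is $\Theta(\min(n,\lambda^{-2}))$. For fixed $p$ and large $n$, we also show that the worst-case harm of any substitution is proportional to the distance between the two matrices, up to factors depending only on $p$. Finally, for $n\ge3$ we find the exact threshold for the identity channel, which is of the smaller order $n^{-1/2}$.

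## 1 Introduction

A component that leaks information is usually repaired by replacing it. The designer of the replacement may not know the rest of the system, and so wants a guarantee that holds in every environment. In Quantitative Information Flow (QIF) this guarantee normally comes from *refinement*: a channel that is at least as secure against every adversary remains so under parallel composition and visible choice [3,8].

*Hidden choice* behaves differently. Américo, Alvim and McIver [3, Theorem 6] exhibit, for each $p\in(0,1)$, a refinement that hidden choice with probability $p$ fails to preserve. Their example leaves room for a stronger condition on the replacement that would restore the guarantee. Such a condition seems especially plausible for $p$ close to $1$, when the environment is rarely used.

Consider a faulty component that publishes a four-digit PIN. It answers 99% of all requests, and an unknown component answers the rest. We could replace it by one that prints a constant, prints a random PIN, or adds noise to the true one. It turns out that *every* change, including these, benefits some adversary for some choice of the unknown component (Section 5). On larger secrets the same is true whatever component we start from.

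This paper makes the following contributions, where $n\ge2$ is the number of secret values and $\lambda=(1-p)/p$.

- We prove that for $\lambda\ge\min(1,4n^{-1/3})$, every pair of distinct channels is an unsafe substitution, whatever the number of outputs (Theorem 1).
- We show that the exponent $1/3$ is optimal, by constructing nontrivial safe substitutions for all $\lambda\le n^{-1/3}/6$ (Theorem 2).
- We bound the leakage that a safe substitution can remove, tightly up to a constant in the range of Theorem 2 (Theorem 3). For $n$ large in terms of $p$, we also bound the harm of an arbitrary substitution from both sides (Theorem 4).
- For $n\ge3$, we prove that the identity channel has a safe substitute other than itself exactly when $n\lambda^2\le1-\lambda$ (Theorem 5).

All proofs are given in Appendix A.

*Plan of the paper.* Section 2 fixes notation. Section 3 locates the threshold, and Section 4 quantifies benefit and harm. Section 5 treats randomized response. Section 6 discusses related work, and Section 7 concludes.

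## 2 Preliminaries

*Channels and vulnerability.* The set $\mathcal X$ of secrets has $n\ge2$ elements. A *channel* is a row-stochastic matrix with rows indexed by $\mathcal X$ and columns by a finite set of outputs. We add and delete zero columns freely, so any two channels can be given the same output set. Equality of channels is understood in this sense.

For a prior $\pi$ and a gain function $g:\mathcal W\times\mathcal X\to[0,1]$ with $\mathcal W$ finite, the prior and posterior vulnerabilities [2] are
$$V_g[\pi]=\max_w\sum_x\pi(x)g(w,x),\qquad V_g[\pi\rangle A]=\sum_y\max_w\sum_x\pi(x)A(x,y)g(w,x).$$
When $V_g[\pi]>0$, the multiplicative leakage is $\mathcal L_g[\pi\rangle A]=V_g[\pi\rangle A]/V_g[\pi]$. For an adversary guessing a uniform secret in one try, it equals
$$\mathcal L(A)=\sum_y\max_xA(x,y).$$

*Refinement.* We write $A\sqsubseteq B$ if $B=AD$ for a stochastic matrix $D$. This holds if and only if $V_g[\pi\rangle B]\le V_g[\pi\rangle A]$ for all $\pi$ and $g$ [2,4,10].

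*Hidden choice.* For $p\in(0,1)$, the hidden choice of $A$ and $C$ is
$$A\oplus_pC=pA+(1-p)C=p(A+\lambda C),\qquad \lambda=\frac{1-p}{p}.$$
We call $C$ the *context*. Its outputs may overlap those of $A$ in any way.

## 3 Safe substitution under hidden choice

**Definition 1 (Harm and safety).** The *harm* of replacing $A$ by $B$ is
$$h_p(A,B)=\sup_{C,\pi,g}\big(V_g[\pi\rangle B\oplus_pC]-V_g[\pi\rangle A\oplus_pC]\big)\ \ge 0 .$$
We call $B$ a *$p$-safe substitute* for $A$ if $h_p(A,B)=0$. Equivalently, $A\oplus_pC\sqsubseteq B\oplus_pC$ for every context $C$.

Safety implies $A\sqsubseteq B$ [3, Theorem 7]. Any substitution rule for $\oplus_p$ that is sound for all contexts and adversaries can only produce safe pairs. This raises the following question.

**The problem of safe substitution:** *For which $n$ and $p$ does some channel have a $p$-safe substitute other than itself?*

### 3.1 Above the threshold

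**Theorem 1 (No safe substitution).** *If $\lambda\ge\min(1,4n^{-1/3})$, then the only $p$-safe substitute for a channel $A$ is $A$.*

The case $\lambda\ge1$ is elementary, since the context can then make two rows equal. The content of the theorem lies in $p$ close to $1$.

The proof combines two attacks, each by an adversary with two actions. The first uses at most three secrets. It shows that any change to a column of small total weight must add probability to that column in almost every row. This probability has to come from the heavy columns, of which there are few. The second attack uses a linear combination of the rows that vanishes on the heavy columns, and exploits their depletion.

### 3.2 Below the threshold

**Theorem 2 (Existence of safe substitutions).** *If $\lambda\le n^{-1/3}/6$, then there are a channel $A$ and a $p$-safe substitute $B$ with*
$$\mathcal L(A)-\mathcal L(B)\ \ge\ \min\Big(n-1,\ \frac1{17\lambda^2}\Big).$$

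When $n\lambda^2\le1-\lambda$, the identity channel serves as $A$. Beyond that point we divide the secrets into about $1/(8\lambda)$ blocks. The channel $A$ announces the secret or its block, each with probability $1/2$. The channel $B$ announces the secret less often, and replaces most block announcements by a uniformly random secret value.

**Corollary 1 (The threshold).** *Let $p_n$ be the infimum of those $p$ for which some channel on $n$ secrets has a $p$-safe substitute other than itself. Then $1-p_n=\Theta(n^{-1/3})$.*

## 4 Information leakage of substitutions

### 4.1 The benefit of a safe substitution

Where safe substitutions exist, their effect on multiplicative leakage has a bound independent of the size of the channels.

**Theorem 3 (Upper bound on the benefit).** *If $B$ is a $p$-safe substitute for $A$, then for all $\pi$ and $g$ with $V_g[\pi]>0$,*
$$\mathcal L_g[\pi\rangle A]-\mathcal L_g[\pi\rangle B]\ \le\ \min\Big(n-1,\ \frac2{\lambda^2}\Big).$$

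Fix a small $\lambda$ and let $n$ grow. By Theorems 1–3, the best safe reduction first grows linearly, up to $n$ of order $\lambda^{-2}$. It then stays of order $\lambda^{-2}$ up to $n$ of order $\lambda^{-3}$. From $n\ge64\lambda^{-3}$ on, it is zero.

### 4.2 The harm of an arbitrary substitution

Theorem 1 does not say how large the increase in leakage is. For large secrets it cannot be negligible unless the change itself is. Let
$$d(A,B)=\max_x\tfrac12\sum_y|A(x,y)-B(x,y)|.$$

**Theorem 4 (Upper and lower bounds on the harm).** *Let $\bar\lambda=\min(\lambda,1)$ and $n\ge(24/\bar\lambda)^8$. For all channels $A$ and $B$,*
$$\frac{\bar\lambda^4}{5000}\;p\,d(A,B)\ \le\ h_p(A,B)\ \le\ p\,d(A,B).$$

The upper bound makes no use of how secure $B$ is. In this range, then, no assumption on $A$ and $B$, refinement included, improves it by more than a factor depending on $p$.

## 5 Case study: randomized response

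Let $I$ be the identity channel, and let $U$ be the $n\times n$ channel with all entries $1/n$. Randomized response, which goes back to Warner [11], protects a truthful respondent by replacing $I$ with $(1-\eta)I+\eta U$.

**Theorem 5 (Exact threshold for the identity).**

1. *If $n\lambda^2\le1-\lambda$, then $(1-\eta)I+\eta U$ is a $p$-safe substitute for $I$ for every $\eta\in[0,1]$.*
2. *If $n\ge3$ and $n\lambda^2>1-\lambda$, then $I$ has no $p$-safe substitute other than itself, on any output set.*

In terms of $p$, the condition in part 1 reads $n(1-p)^2\le p(2p-1)$. For $p=0.99$ and $n\le9702$, the truthful answer can safely be replaced by pure noise. For $n\ge9703$, as in the PIN example, it cannot be changed at all.

One might expect the identity to be the easiest channel to replace, since every channel refines it. Theorems 2 and 5 show otherwise. For large $n$, the block channel tolerates contexts of weight of order $n^{-1/3}$, and the identity only of order $n^{-1/2}$.

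## 6 Related work

The closest work is that of Américo, Alvim and McIver [3], who pose the problem of relative monotonicity. For hidden choice they give an unsafe refinement on two secrets for each $p$, and prove that safety implies refinement. Theorem 1 extends their counterexample from one pair to all distinct pairs in its range. Theorem 2 shows that this range is optimal up to a constant factor in $\lambda$. We know of no earlier bound relating safe substitution to the number of secrets.

The dependence of hidden choice on output labels is well recognized. Alvim et al. [1] work with concrete rather than abstract channels for this reason. More recently, Fernandes, McIver and Sadeghi [6] note that hidden choice has no direct composition rule in $f$-differential privacy, because trade-off functions do not record outputs.

The idea of closing a security order under contexts is used by McIver, Meinicke and Morgan [9], who obtain refinement from Bayes risk in this way. Definition 1 applies it to a single hidden choice. Monotonicity of refinement under parallel composition is proved by Kawamoto et al. [8].

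Our proofs borrow some standard tools. Comparing channels through two-action decision problems is classical [4]. Estimating a randomly signed sum in $\ell_1$ through its square function follows a familiar pattern, used for instance by Dor [5]. The splitting into peaks and a bounded part in the proof of Theorem 4 is in the style of Kadec and Pełczyński [7].

## 7 Conclusions and future work

Nontrivial safe substitution under hidden choice is possible up to context weight of order $n^{-1/3}$, and impossible beyond it. For a fixed $p$ and large secrets, a useful substitution rule must therefore restrict the context or the adversary, or accept a loss.

We have not determined the constant in the threshold, which lies between $1/6$ and $4$. Nor do we claim that the exponents $4$ and $8$ in Theorem 4 are optimal. The complexity of deciding safety below the threshold is a further question.

## Appendix A. Proofs of technical results

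Let $\mathcal Y$ be a finite set, with at least two elements, containing the outputs of $A$ and $B$. Put
$$\Delta=B-A,\qquad \varepsilon=h_p(A,B)/p,\qquad M=A+\lambda C,$$
where $C$ is the context under discussion. Unspecified rows of $C$ are arbitrary.

Subscripts on matrices denote rows, and $e_i$ is a unit vector. For a vector $\varphi$ we write $\varphi(S)=\sum_{y\in S}\varphi(y)$, we write $\Sigma\varphi$ for the sum of all entries, and $\varphi^\pm$ for the positive and negative parts. For a row vector $\alpha\in\mathbb R^{\mathcal X}$ we have $\Sigma(\alpha\Delta)=0$, so $|(\alpha\Delta)(S)|\le\|\alpha\Delta\|_1/2$ for every $S$.

A *sign set* of $\varphi$ is a set $E$ with $\varphi\ge0$ on $E$ and $\varphi\le0$ off $E$.

### A.1 Proofs of Section 3

We begin with three lemmas.

**Lemma 1.** *If $E$ is a sign set of $\alpha M$, then $(\alpha\Delta)(E)\le\varepsilon\|\alpha\|_1$. In particular, if $\alpha M$ is nonnegative and vanishes on $S$, then $(\alpha\Delta)(S)\ge-\varepsilon\|\alpha\|_1$.*

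*Proof.* We may assume $\|\alpha\|_1=1$. Take $\pi=|\alpha|$ and two actions, whose gains are the indicators of $\alpha_x>0$ and of $\alpha_x<0$. For any channel $K$,
$$V_g[\pi\rangle K]=\sum_y\max\big((\alpha^+K)(y),(\alpha^-K)(y)\big)=\Sigma\alpha^-+\Sigma(\alpha K)^+.$$
For $K=pM$, the last term equals $p(\alpha M)(E)$. For $K=p(M+\Delta)$, it is at least $p(\alpha M+\alpha\Delta)(E)$. This proves the first claim. For the second, take $E=\mathcal Y\setminus S$. ∎

**Lemma 2.** *Let $\mu\in\mathbb R^{\mathcal Y}$ satisfy $\Sigma\mu=\Sigma\alpha$. If $\|\mu\|_1\le\|\alpha\|_1$, or equivalently $\Sigma\mu^+\le\Sigma\alpha^+$, then $\alpha C=\mu$ for some channel $C$.*

*Proof.* Let $s=\Sigma\alpha^+-\Sigma\mu^+=\Sigma\alpha^--\Sigma\mu^-\ge0$, and fix an output $y$. Take $C_x=(\mu^++se_y)/\Sigma\alpha^+$ when $\alpha_x>0$, and $C_x=(\mu^-+se_y)/\Sigma\alpha^-$ when $\alpha_x<0$. ∎

**Lemma 3.** *Let $\lambda\le1$, let $z,u,x$ be distinct secrets, and let $S\subseteq\mathcal Y$.*

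*(a) If $A_z(S)\le\lambda^2$, then $(\Delta_z-\lambda\Delta_u)(S)\ge-2\varepsilon$.*

*(b) If $A_z(S)\le\lambda^2/2$, then $(\Delta_z-\lambda\Delta_u+\frac{\lambda^2}4\Delta_x)(S)\ge-3\varepsilon$.*

*(c) Suppose $\varepsilon=0$, $A_z(y)\le\lambda^2$ and $A_x(y)>0$, and put $r=-\Delta_x(y)/A_x(y)$. Then*
$$\Delta_z(y)+rA_z(y)\ \ge\ \lambda\big(\Delta_u(y)+rA_u(y)\big)+\lambda^2r.$$

*Proof.* In each case we apply the second claim of Lemma 1 to $\alpha=e_z-\lambda e_u+\kappa e_x$.

Take $\kappa=0$ for (a) and $\kappa=\lambda^2/4$ for (b). Let $C_z=A_u$ and $C_x=A_x$. The vector $\varphi=A_z+\kappa(1+\lambda)A_x$ satisfies $\varphi(S)\le\lambda^2\le\Sigma\varphi$. So there is a distribution $C_u$ with $\lambda^2C_u\le\varphi$, with equality on $S$. Then $\alpha M=\varphi-\lambda^2C_u$ is nonnegative and vanishes on $S$.

For (c), fix $y'\ne y$. Let $C_u=e_y$ and $C_x=e_{y'}$, and let $C_z$ be $A_u$ with its mass at $y$ moved to $y'$. Take
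$$\kappa=\big(\lambda^2+\lambda A_u(y)-A_z(y)\big)/A_x(y)\ \ge0 .$$
Off $y$ we have $\alpha M\ge\lambda C_z-\lambda A_u\ge0$, and $(\alpha M)(y)=0$. Hence $\Delta_z(y)-\lambda\Delta_u(y)-\kappa rA_x(y)\ge0$, which rearranges to the claim. ∎

**Proof of Theorem 1.** Assume $\varepsilon=0$. We show that $\Delta=0$.

*The case $\lambda\ge1$.* For $x\ne x'$ and $\alpha=e_x-e_{x'}$, Lemma 2 with $\mu=-\alpha A/\lambda$ gives a context with $\alpha M=0$. Every set is then a sign set, so $\alpha\Delta=0$ by Lemma 1. Thus all rows of $\Delta$ equal one vector $v$, with $\Sigma v=0$.

Suppose $v(y)<0$. Then every row of $A$ is positive at $y$, so $\|A_x-A_{x'}\|_1<2$. Fix $y'\ne y$ and put
$$\alpha=(1+\theta)e_x-e_{x'},\qquad\lambda\mu=\theta(1+\lambda)e_{y'}-\alpha A.$$
Then $\Sigma\mu=\Sigma\alpha$, and $\|\mu\|_1<2<\|\alpha\|_1$ for small $\theta>0$. Lemma 2 gives a context with $\alpha M=\theta(1+\lambda)e_{y'}$. Lemma 1 now gives $\theta v(y)\ge0$, a contradiction. Hence $v=0$.

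*The case $\lambda<1$.* Here $n\lambda^3\ge64$. Let $w$ and $\sigma$ be the vectors of column sums of $A$ and of $\Delta$. Put $H=\{y:w(y)>8\}$ and $L=\mathcal Y\setminus H$. Since $\Sigma w=n$, we have $|H|\le n/8$.

*Step 1: light columns.* We claim that
$$\|\Delta(\cdot,y)\|_2\le\tfrac8{47}\,\lambda\,\sigma(y)\qquad(y\in L).\tag{1}$$
In particular, $\sigma\ge0$ on $L$.

Let $r\in[0,1]$ be least such that $b=\Delta(\cdot,y)+rA(\cdot,y)$ is nonnegative. If $r>0$, choose $x$ with $A_x(y)>0$ and $b_x=0$. If $r=0$, choose any $x$. Call $z$ *good* if $z\ne x$ and $A_z(y)\le\lambda^2$. The number of good secrets is at least $n-1-8/\lambda^2\ge55/\lambda^3$.

Every good $z$ satisfies
$$b_z\ge\lambda\|b\|_\infty\qquad\text{and}\qquad b_z\ge\lambda^2r.$$
For $r=0$ this follows from Lemma 3(a). For $r>0$ it follows from Lemma 3(c), which gives $b_z\ge\lambda b_u+\lambda^2r$ for all $u\notin\{z,x\}$, together with $b_x=0$.

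Put $\beta=\Sigma b$. Summing over good $z$ gives $\|b\|_\infty\le\lambda^2\beta/55$ and $r\le\lambda\beta/55$. Therefore $\sigma(y)=\beta-rw(y)\ge47\beta/55$. Since $b\ge0$ and the entries of $A$ lie in $[0,1]$,
$$\|\Delta(\cdot,y)\|_2^2\le\beta\|b\|_\infty+r^2w(y)\le63\,(\lambda\beta/55)^2.$$
This proves (1).

*Step 2: a balanced combination of rows.* Consider the subspace of $\mathbb R^{\mathcal X}$ orthogonal to the all-ones vector $\mathbf 1$ and to the columns of $A$ and $\Delta$ indexed by $H$. Its dimension is at least $3n/4-1\ge47n/64$.

Let $\Pi$ be the orthogonal projection onto this subspace, and let $a$ be the projection of a standard Gaussian vector. With $c=\mathbb E|N(0,1)|$,
$$\mathbb E\|a\|_1=c\sum_x\sqrt{\Pi_{xx}}\ge c\operatorname{tr}\Pi\ge c\,\tfrac{47}{64}n,\qquad \mathbb E\|a\Delta\|_1\le c\sum_{y\in L}\|\Delta(\cdot,y)\|_2 .$$
Note that $\frac{64}{47}\cdot\frac8{47}<0.24$. By (1), after rescaling, the subspace therefore contains a vector $a$ with
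$$\|a\|_1=n,\qquad\|a\Delta\|_1\le0.24\,\lambda\,\sigma(L).\tag{2}$$
The sets $\{aA>0\}$ and $\{aA<0\}$ are disjoint subsets of $L$. Replacing $a$ by $-a$ if necessary, we may assume
$$\sigma(\{aA>0\})\le\sigma(L)/2.\tag{3}$$

*Step 3: $\sigma=0$.* Suppose not. Let $N=\{\sigma<0\}\subseteq H$ and $s=-\sigma(N)>0$, so that $\sigma(L)\le s$. Fix $y_0\notin N$ and put
$$\theta=\lambda/4,\qquad\alpha=a-\theta\mathbf 1,\qquad\lambda\mu=\theta\,w1_N-\theta\big(w(N)+\lambda n\big)e_{y_0}.$$
Then $\Sigma\mu=-\theta n=\Sigma\alpha$, and $\Sigma\mu^+\le n/4\le n/2-\theta n\le\Sigma\alpha^+$. By Lemma 2, some context has $\alpha M=aA-\theta w+\lambda\mu$.

This vector vanishes on $N$ and is at most $aA$ elsewhere. So $E=N\cup\{\alpha M>0\}$ is a sign set, and (3) gives $\sigma(E)\le-s/2$. By (2),
$$(\alpha\Delta)(E)=(a\Delta)(E)-\theta\sigma(E)\ge-0.12\,\lambda s+0.125\,\lambda s>0,$$
contradicting Lemma 1.

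*Step 4: $\Delta=0$.* By (1) and Step 3, $\Delta$ vanishes on $L$, so $a\Delta=0$. Suppose $\Delta_x\ne0$. Then $N_+=\{\Delta_x>0\}$ and $N_-=\{\Delta_x<0\}$ are nonempty subsets of $H$.

Let $C_z$ be uniform on $N_+$ when $a_z>0$, and uniform on $N_-$ otherwise. Since $aA$ vanishes on $H$, the vector $aM$ is positive on $N_+$ and negative on $N_-$. The same holds for $\alpha M$, where $\alpha=a+\theta e_x$ and $\theta>0$ is small. For $E=\{\alpha M>0\}$ we get $(\alpha\Delta)(E)=\theta\Delta_x(N_+)>0$, again contradicting Lemma 1. ∎

**Proof of Theorem 2.** If $n\lambda^2\le1-\lambda$, take $A=I$ and $B=U$. This pair is safe by Theorem 5(1), whose proof is independent of the other results, and $\mathcal L(I)-\mathcal L(U)=n-1$.

Assume now that $n\lambda^2>1-\lambda$. With $n\lambda^3\le1/216$, this forces $\lambda<1/180$.

*The channels.* Put
$$\delta=\frac{2\lambda}{1-2\lambda},\quad k=\Big\lfloor\frac1{4\delta}\Big\rfloor,\quad t=2\delta^2,\quad s=nt+2k\delta-1,\quad\eta=\frac1{nt}.$$
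Then $2\lambda\le\delta\le\frac{180}{89}\lambda$, and consequently
$$\delta<\tfrac1{89},\qquad n\delta^3\le\tfrac1{24},\qquad\tfrac1{5\delta}\le k\le n,\qquad 6\le s\le nt.$$

Partition $\mathcal X$ into nonempty blocks $X_1,\dots,X_k$, each of size at most $n/k+1\le5n\delta+1$. Let $R$ be the $n\times k$ membership matrix, and let $J$ denote all-ones matrices. With one output for each secret and one for each block, define
$$A=\tfrac12(I\mid R),\qquad\Gamma=(tJ-I\mid2\delta J-sR),\qquad B=A+\tfrac\eta2\Gamma .$$
The rows of $\Gamma$ sum to zero, and $\eta\le1$ and $\eta s\le1$. So $B$ is a channel. Moreover,
$$\mathcal L(A)-\mathcal L(B)=\tfrac\eta2\big(n(1-t)+k(s-2\delta)\big)\ge\frac1{4\delta^2}-\frac12\ge\frac1{17\lambda^2}.$$

*Reduction to a linear system.* Fix a context $C$. Let $(F\mid G)$ be the restriction of $2\lambda C$ to these $n+k$ outputs. It is nonnegative, with row sums at most $2\lambda$. It suffices to find a square matrix $Q$ such that
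$$(I+F\mid R+G)\,Q=\Gamma\quad\text{and}\quad I+\eta Q\text{ is stochastic}.\tag{4}$$
Indeed, $I+\eta Q$, extended by the identity on all other outputs, then maps $A+\lambda C$ to $B+\lambda C$.

Write $K=(I+F)^{-1}=I+P-P'$, where $P=F^2+F^4+\cdots$ and $P'=F+F^3+\cdots$. Both series are nonnegative, with row sums at most $\delta^2$ and $\delta$ respectively. Hence, entrywise,
$$K\mathbf 1\ge1-\delta,\qquad KR\ge-\delta,\qquad KG\ge-\delta^2.\tag{5}$$
Also $K(R+G)=R+Z$ with $Z=K(G-FR)$. Each row of $Z$ has $\ell_1$-norm at most $2\lambda/(1-2\lambda)=\delta$.

*The rows of $Q$ indexed by blocks.* For $y\in\mathcal X$ let
$$\nu_j(y)=(1-2\delta)t-\max_{x\in X_j}P(x,y)\in[0,t],\qquad o_j=\sum_y\nu_j(y)\le nt.$$
Row $j$ has entry $\nu_j(y)$ at the secret $y$, entry $-o_j$ at block $j$, and zero at the other blocks. Call the matrix of these $k$ rows $Q_2$. We have
$$1\ \ge\ o_j-s\ \ge\ 1-2k\delta-4n\delta^3-|X_j|\delta^2\ \ge\ \tfrac12-9n\delta^3-\delta^2\ >\ 0.\tag{6}$$

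*The rows of $Q$ indexed by secrets.* These are $Q_1=K\Gamma-K(R+G)Q_2$. The equation in (4) then holds, and all rows of $Q$ sum to zero.

For $x\in X_j$ and $y\in\mathcal X$,
$$\begin{aligned}Q_1(x,y)&=t(K\mathbf 1)(x)-K(x,y)-\nu_j(y)-\sum_iZ(x,i)\nu_i(y)\\&\ge t(1-\delta)-I(x,y)-P(x,y)-\nu_j(y)-\delta t\ \ge\ -I(x,y).\end{aligned}$$
For a block $i$, (5) and (6) give
$$\begin{aligned}Q_1(x,i)&=2\delta(K\mathbf 1)(x)+(o_i-s)(KR)(x,i)+o_i(KG)(x,i)\\&\ge2\delta(1-\delta)-\delta-nt\delta^2=\delta(1-2\delta-2n\delta^3)\ \ge\ 0.\end{aligned}$$
So the off-diagonal entries of $Q$ are nonnegative, and its diagonal entries are at least $-nt=-1/\eta$. Thus $I+\eta Q$ is stochastic. ∎

Corollary 1 follows from Theorems 1 and 2, since $1-p=\lambda/(1+\lambda)$.

### A.2 Proofs of Section 4

**Proof of Theorem 3.** The bound $n-1$ holds because $\mathcal L_g[\pi\rangle A]\le\mathcal L(A)\le n$ and $\mathcal L_g[\pi\rangle B]\ge1$. By this and Theorem 1, we may assume $\lambda<1$ and $n\ge3$.

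Let $d_y=\max_x(A(x,y)-B(x,y))^+$. Since $A(x,y)\le B(x,y)+d_y$ and $g\ge0$,
$$V_g[\pi\rangle A]\le V_g[\pi\rangle B]+V_g[\pi]\sum_yd_y.$$
Fix a secret $z$. It suffices to show $\lambda^2d_y\le A_z(y)+B_z(y)$ for every $y$, and then to sum over $y$.

This is clear if $A_z(y)>\lambda^2$. Otherwise, let $r\in[0,1]$ be least such that $\Delta_x(y)+rA_x(y)\ge0$ for all $x\ne z$. Then $d_y\le\max(r,A_z(y))$, which settles the case $r=0$. If $r>0$, then $r=-\Delta_x(y)/A_x(y)$ for some $x\ne z$. Lemma 3(c), with any third secret $u$, gives
$$B_z(y)\ge\Delta_z(y)+rA_z(y)\ge\lambda^2r.\qquad∎$$

**Proof of Theorem 4.** The upper bound follows from $B\oplus_pC\le(A\oplus_pC)+p\Delta^+$ and $0\le g\le1$.

The lower bound uses the definition of $\varepsilon$ only through Lemma 1. If $\lambda>1$, that lemma remains true for $M=A+C$. To see this, use the context that runs $C$ with probability $1/\lambda$ and otherwise emits a fresh output, on which $\Delta$ vanishes. We may therefore replace $\lambda$ by $\bar\lambda$ and assume $\lambda\le1$.

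Let $D=2d(A,B)$, which we may assume positive, and let $T=20000/\lambda^4$.

*Step 1: the rows of $\Delta$ have small peaks.* Put $\nu=\frac1n\sum_z(A_z+|\Delta_z|/D)$, so that $\Sigma\nu\le2$. For each $x$ let $S_x=\{|\Delta_x|>TD\nu\}$. Then $\nu(S_x)\le1/T$.

By Markov's inequality, at least $n/2$ secrets $z$ satisfy $A_z(S_x)+|\Delta_z|(S_x)/D\le2/T$. Choose two of them, $z$ and $u$, different from $x$. Apply Lemma 3(a) to the pair $z,x$ on $S_x\cap\{\Delta_x>0\}$, and Lemma 3(b) on $S_x\cap\{\Delta_x<0\}$. This gives
$$\lambda\Delta_x^+(S_x)\le2\varepsilon+2D/T,\qquad\tfrac{\lambda^2}4\Delta_x^-(S_x)\le3\varepsilon+4D/T.$$
Hence $|\Delta_x|(S_x)\le(14\varepsilon+18D/T)/\lambda^2$.

*Step 2: random signs.* Let the entries of $a$ be independent and uniform in $\{\pm1/n\}$. For each $y$,
$$\mathbb E\Big|\sum_{x:\,y\notin S_x}a_x\Delta_x(y)\Big|\le\frac1n\Big(TD\nu(y)\sum_x|\Delta_x(y)|\Big)^{1/2}\le D\nu(y)\sqrt{T/n}.$$
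With Step 1, this gives $\mathbb E\|a\Delta\|_1\le\rho/2$, where
$$\rho=(28\varepsilon+36D/T)/\lambda^2+4D\sqrt{T/n}\ \le\ 28\varepsilon/\lambda^2+0.0036\,\lambda^2D.\tag{7}$$
Also $\mathbb E\big(\|aA\|_2^2+(\Sigma a)^2\big)\le2/n$. By Markov's inequality, some $a$ has $\|a\Delta\|_1\le\rho$ and $\|aA\|_2^2+(\Sigma a)^2\le5/n\le(\lambda/8)^2$.

Put $f=aA$, so that $\|f\|_1\le1$ and $\|f\|_\infty\le\lambda/8$. Starting from singletons, merge two sets of outputs whenever both have $|f|$-mass at most $\lambda/16$. This partitions $\mathcal Y$ into at most $17/\lambda$ sets, each of $|f|$-mass at most $\lambda/8$. Fix $x$ with $\|\Delta_x\|_1=D$. One of the sets, $S$, has $|\Delta_x|(S)\ge\lambda D/17$.

*Step 3: two opposite tests.* Let $f_0=f-f1_S$ and $\theta=\lambda/8$. For either choice of sign, put
$$\alpha=\pm a+\theta e_x,\qquad m=\lambda\Sigma\alpha\pm f(S)+\theta,\qquad\lambda\mu=\mp f1_S-\theta A_x+me_{y_0},$$
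where $y_0$ is chosen with $m\Delta_x(y_0)\ge0$. Then $\Sigma\mu=\Sigma\alpha$ and $|m|\le\lambda/2$, so $\|\mu\|_1\le3/4\le\|\alpha\|_1$. By Lemma 2, some context has $\alpha M=\pm f_0+me_{y_0}$.

For a vector $\varphi$, consider its sign set $E(\varphi)=\{\varphi>0\}\cup\{\varphi=0,\ \Delta_x>0\}$. By the choice of $y_0$, adding $me_{y_0}$ to $\varphi$ cannot decrease $\Delta_x(E(\varphi))$. Lemma 1 therefore gives
$$\theta\Delta_x(E(\pm f_0))\le\theta\Delta_x(E(\alpha M))\le\tfrac98\varepsilon+\rho/2.$$
Since $\Sigma\Delta_x=0$,
$$\Delta_x(E(f_0))+\Delta_x(E(-f_0))=|\Delta_x|(\{f_0=0\})\ge\lambda D/17.$$
Adding the two tests yields $\lambda^2D/136\le3\varepsilon+\rho$. By (7), $0.0037\,\lambda^2D\le31\varepsilon/\lambda^2$, and so $\varepsilon\ge\lambda^4d(A,B)/5000$. ∎

### A.3 Proofs of Section 5

**Proof of Theorem 5.** (1) The hypothesis implies $\lambda<1$. Fix a context $C$, and let $C'$ be its restriction to the outputs in $\mathcal X$. It is nonnegative with row sums at most $1$. Put $Q=(I+\lambda C')^{-1}(U-I)$, whose rows sum to zero.

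The column $q$ of $Q$ indexed by $y$ satisfies
$$q=\tfrac1n\mathbf 1-e_y-\lambda C'q.$$
With $m_\pm=\|q^\pm\|_\infty$, this gives $m_+\le\frac1n+\lambda m_-$ and $m_-\le1-\frac1n+\lambda m_+$. Using $\lambda^2\le(1-\lambda)/n$, we obtain
$$\lambda m_+\le\frac{\lambda^2+\lambda(1-\lambda)/n}{1-\lambda^2}\le\frac1n .$$
Every entry of $q+e_y$ is thus at least $\frac1n-\lambda m_+\ge0$. So $I+Q$ is stochastic, and hence so is $I+\eta Q$. Extended by the identity on the other outputs, it maps $I+\lambda C$ to $(1-\eta)I+\eta U+\lambda C$.

(2) Let $B\ne I$ be a $p$-safe substitute for $I$. By Theorem 1, $\lambda<1$. For distinct $x,u,z$, take $C_x=C_z=e_u$ and $C_u=e_x$. Then
$$(1-\lambda^2)M_z-\lambda M_u+\lambda^2M_x=(1-\lambda^2)e_z.$$
This vector is nonnegative and vanishes at the output $x$. By Lemma 1,
$$(1-\lambda^2)B(z,x)-\lambda B(u,x)\ge\lambda^2\big(1-B(x,x)\big).$$

Put $s=\sum_x\sum_{z\ne x}B(z,x)$ and $s'=\sum_x(1-B(x,x))$, so that $0\le s\le s'$ and $s'>0$. Averaging the last inequality over ordered pairs $(z,u)$ and summing over $x$ gives
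$$(1-\lambda-\lambda^2)\,\frac{s}{n-1}\ \ge\ \lambda^2s'.$$
Hence $1-\lambda-\lambda^2\ge(n-1)\lambda^2$, that is, $n\lambda^2\le1-\lambda$. This contradicts the hypothesis. ∎
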